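# A Tight Two-Thirds Welfare Guarantee for Directed Network Formation under Random Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Goyal et al. [WINE'16], $n$ selfish players buy edges and immunization, and an adversary then starts an infection. Friedrich et al. [SAGT'17] showed that equilibria can be recognized efficiently under random attack and under maximum carnage. They proposed to study a directed variant, in which an edge brings benefit and risk only to its buyer. We analyze this variant.

Our main result concerns the random attack adversary with arbitrary fixed prices. In every Nash equilibrium with at least one edge, every player reaches at least $(2/3-o(1))n$ players in expectation, and the welfare is at least a $2/3-o(1)$ fraction of the optimum. The constant $2/3$ is attained for a range of prices. The maximum carnage adversary admits no such guarantee: for all fixed prices above $1$, it has equilibria with edges and immunized players whose welfare is only $O(n)$. If the price of immunization is part of the input, recognizing equilibria under maximum carnage is coNP-complete.

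## 1 Introduction

Many links in technological networks are one-sided. A software project that imports a library gains the functionality of that library and of everything it imports. The project also inherits their malicious code, while the library itself is unaffected. Each participant chooses her own dependencies and decides whether to pay for protection.

Goyal, Jabbari, Kearns, Khanna and Morgenstern [8] introduced a game that combines these two decisions on undirected networks. Its theory is encouraging. Equilibria are sparse, they can be recognized in polynomial time, and the non-trivial ones have asymptotically optimal welfare. We ask how much of this survives when edges have a direction. The answer depends sharply on the adversary.

### 1.1 Related Work

Bala and Goyal [2] introduced the reachability game without an adversary, in an undirected and a directed version. In the directed version, every non-empty equilibrium is strongly connected.

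Goyal et al. [8] added attack and immunization to the undirected version and proved that equilibria have at most $2n-4$ edges. They call an equilibrium *non-trivial* if it has an edge and an immunized player. For fixed prices above $1$, they showed that non-trivial equilibria have welfare $n^2-O(n^{5/3})$ under random attack and maximum carnage. Doubez, Lenzner and Wunderlich [6] improved this to $n^2-O(n)$ and extended it to the maximum disruption adversary. Chen et al. [5] studied infections that spread probabilistically, again on undirected networks.

Friedrich, Ihde, Keßler, Lenzner, Neubert and Schumann [7] gave polynomial-time best response algorithms for random attack and maximum carnage. Àlvarez and Messegué [1] treated maximum disruption when the other players' edges form a connected network. The directed game is proposed in the conclusion of [7], and we know of no earlier analysis of it.

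Directed contagion has been studied in other models. Bougheas [4] considers agents who benefit from their immediate neighbors. Nabli, Carvalho and Hosteins [10] consider the centralized vaccination of a given directed graph.

Our proofs use three earlier ideas. We adapt the imitation argument of Bala and Goyal [2], and the deviation of Goyal et al. [8] that moves an edge from a vulnerable to an immunized endpoint. We also apply the fault-tolerant reachability theorem of Baswana, Choudhary and Roditty [3].

### 1.2 Our Contribution

Let $\alpha$ be the price of an edge and $\beta$ the price of immunization. For fixed prices, the optimal welfare is $n^2-O(n)$.

**Random attack.** For all fixed $\alpha,\beta>0$, every non-empty equilibrium has welfare at least $(2/3-o(1))n^2$, and every player reaches at least $(2/3-o(1))n$ players in expectation (Theorem 1). This is tight whenever $1<\beta\le2$ and $\alpha+\beta>3$ (Theorem 2). That range includes the prices $\alpha=\beta=2$ used in the experiments of [7, 8]. In this range, directing the edges raises the asymptotic price of anarchy of non-trivial equilibria from $1$ to exactly $3/2$.

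**Maximum carnage.** For all fixed $\alpha,\beta>1$, there are non-trivial equilibria with welfare $O(n)$ (Theorem 3). The two adversaries obey the same welfare bound in the undirected game, but here they differ by a factor of order $n$. When $\beta$ may be as large as $n$, tractability and sparsity fail too: recognizing equilibria is coNP-complete, and equilibria can have $\Omega(n^2)$ edges (Theorem 4).

### 1.3 Organization of the Paper

Section 2 defines the game. Section 3 treats random attack. There we first derive the main theorem from one structural lemma, then prove that lemma, and finally give the matching construction. Section 4 treats maximum carnage, and Section 5 lists open problems.

## 2 Model

There is a set $V$ of $n$ players. Each player $v$ chooses a set $x_v\subseteq V\setminus\{v\}$ and buys the directed edges $(v,w)$, $w\in x_v$, at price $\alpha>0$ each. She also decides whether to buy immunization at price $\beta>0$. Let $G$ be the resulting directed graph, $\mathcal I$ the set of *immunized* players, $\mathcal U=V\setminus\mathcal I$ the set of *vulnerable* players, and $m=|\mathcal U|$.

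An infection passes from the head of an edge to its buyer. Thus an attack on $t\in\mathcal U$ kills the set
$$K(t)=\{v\in\mathcal U: v\text{ has a path to }t\text{ in }G[\mathcal U]\}.$$
The *danger set* of $v$ is $D(v)=\{t\in\mathcal U:v\in K(t)\}$. It is empty if $v$ is immunized. Immunizing a player or deleting an edge never enlarges a set $K(t)$, and edges with an immunized endpoint do not influence these sets. We use both facts without comment.

Let $R(v)$ be the set of nodes reachable from $v$ in $G$, including $v$. Let $R(v,t)$ be the corresponding set in $G-K(t)$, which is empty if $v\in K(t)$. For a set $X$, put $R(X,t)=\bigcup_{v\in X}R(v,t)$.

The adversary attacks a uniformly random node of a set $\mathcal T$. For the *random attack* adversary, $\mathcal T=\mathcal U$. For the *maximum carnage* adversary, $\mathcal T$ consists of the nodes $t\in\mathcal U$ that maximize $|K(t)|$. The *benefit* and the *utility* of $v$ are
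$$b(v)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}|R(v,t)|,\qquad u(v)=b(v)-\alpha|x_v|-\beta\cdot[v\in\mathcal I].$$
We call the sum in $b(v)$ the *total* of $v$. If $m=0$, there is no attack and $b(v)=|R(v)|$.

An *equilibrium* is a pure Nash equilibrium. It is *non-empty* if $G$ has an edge. The *welfare* is $\sum_v u(v)$. It never exceeds $n^2$, and an immunized directed cycle achieves $n^2-(\alpha+\beta)n$. As in [8], welfare guarantees must exclude the empty network, which is an equilibrium for $\alpha\ge1$ and large $n$.

## 3 The Random Attack Adversary

**Theorem 1.** *Fix $\alpha,\beta>0$. In every non-empty equilibrium under random attack, every player has benefit at least $(2/3-o(1))n$, and the welfare is at least $(2/3-o(1))n^2$. If $\alpha<1$ or $\beta<1$, both statements hold with $1$ in place of $2/3$.*

In Sections 3.1–3.4 we fix the prices and consider an arbitrary sequence of non-empty equilibria with $n\to\infty$. Since the sequence is arbitrary, the error terms in Theorem 1 are uniform over all non-empty equilibria.

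### 3.1 Key Observations

Let $r=\max_v|R(v)|$. The proof follows three informal observations.

**Observation 1:** A vulnerable player whom the most successful player does not reach can link to that player. Compared with her, she gains one node and bears an additional risk of about $r/m$. This forces $r\gtrsim m$.

**Observation 2:** If the immunized players do not reach everybody, then each of them needs a vulnerable out-neighbor of her own to make immunization worthwhile. This gives $r\ge2|\mathcal I|$. Since $n=m+|\mathcal I|$, the two bounds yield $r\gtrsim 2n/3$.

**Observation 3:** Both arguments require that players rarely die. This is the main difficulty. The sets $K(t)$ overlap, so they do not form the disjoint regions used in [7, 8]. Moreover, a large strongly connected set of vulnerable players may stay almost intact when any one of them immunizes. We show that such a set cannot occur in equilibrium.

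### 3.2 Basic Properties of Equilibria

**Lemma 1.**

*(a) If $m\ge1$, then for every player $v$ and every $X\subseteq V$,*
$$\sum_{t\in\mathcal U}|R(X,t)\setminus R(v,t)|\le(\alpha|X|+\beta)m+n.$$

*(b) Let $m\ge2$ and $v\in\mathcal U$. If immunizing and buying $k$ additional edges would increase her total by $\Gamma$, then $b(v)+\Gamma\le(\alpha k+\beta)(m-1)$. In particular, $b(v)\le\beta(m-1)$.*

*Proof.* (a) Let $v$ immunize, if necessary, and add edges to $X\setminus\{v\}$. Under each remaining attack $t$ she reaches $R(v,t)\cup R(X,t)$. At most one attack disappears, and it contributes at most $n$ to the sum. Her expenses grow by at most $\alpha|X|+\beta$.

(b) Her benefit would grow by $\frac{mb(v)+\Gamma}{m-1}-b(v)=\frac{b(v)+\Gamma}{m-1}$. ∎

Suppose a vulnerable player $w\notin R(j)$ replaces her edges by the single edge $(w,j)$. She survives exactly the attacks $t\notin D(j)\cup\{w\}$, and then she reaches $R(j,t)\cup\{w\}$. Since $R(j,w)=R(j)$, her new benefit is
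$$b(j)+\frac{m-1-|D(j)|-|R(j)|}{m}.\tag{1}$$

**Lemma 2.**

*(a) If $m\ge1$, some player $j$ has $|R(j)|\ge m-1-|D(j)|$.*

*(b) If $\mathcal I\ne\emptyset$, some immunized player $j$ has $\mathcal I\subseteq R(j)$.*

*Proof.* Let $m\ge1$. A vulnerable player can secure utility $1-1/m$ by buying nothing, so Lemma 1(b) gives $\beta\ge1/m$ for $m\ge2$. This also holds for $m=1$, since the only vulnerable player has benefit $0$ and could obtain utility $1-\beta$. An immunized player can secure $1-1/(m+1)>1-\beta$ by buying nothing. Hence every immunized player owns an edge.

(a) Players without edges have utility $1-1/m$, and nobody has less. So some player $j$ of maximum utility owns an edge. If $\mathcal U\subseteq R(j)$, we are done. Otherwise, a vulnerable $w\notin R(j)$ can obtain the benefit (1) while paying no more than $j$. As $u(w)\le u(j)$, the fraction in (1) is not positive.

(b) Among the immunized players, choose $j$ of maximum utility who owns an edge. For $m=0$ this is possible because everybody can secure the utility $1-\beta$ of a player without edges. An immunized $w\notin R(j)$ would obtain utility at least $u(j)+1$ with the single edge $(w,j)$. ∎

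**Lemma 3.** *Either $m=0$ or $m=\Omega(n)$.*

*Proof.* Assume $1\le m<n$ and take $j$ from Lemma 2(b). If $m=1$, the vulnerable player raises her benefit from $0$ to $n$ by immunizing and adding an edge to $j$. So $m\ge2$.

Fix an out-tree from $j$ that spans $R(j)$. For $v\in\mathcal U$, let $g(v)$ count the immunized nodes whose nearest vulnerable ancestor in the tree is $v$. After immunizing, $v$ would reach these nodes under every attack. Thus $g(v)\le b(v)+\beta$, and Lemma 1(b) applies with $\Gamma\ge(|D(v)|-1)g(v)$. Together these give $|D(v)|\,g(v)\le\beta m$.

If $j$ adds edges to all vulnerable players, she misses at most $\sum_v g(v)|D(v)|/m\le\beta m$ immunized nodes in expectation. Hence $b(j)\ge n-(1+\alpha+\beta)m$. On the other hand, comparing $j$ with a vulnerable player by Lemma 1 gives $b(j)\le\beta m+\alpha+\beta+n/2$. So $m=\Omega(n)$. ∎

**Lemma 4.** *Let $H$ be an out-tree with at most $n$ nodes and let $\ell\ge1$ be an integer. There is a set $X$ of at most $n/\ell+1$ nodes such that every node of $H$ is reached from $X$ by a path in $H$ with at most $\ell$ nodes.*

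*Proof.* Classify the nodes by their depth modulo $\ell$. Take the root and a smallest class. ∎

### 3.3 Proof of the Main Theorem

We prove Theorem 1 assuming the following lemma, which is established in Section 3.4.

**Lemma 5.** $\max_v|D(v)|=o(n)$.

*Proof of Theorem 1.* By Lemmas 3 and 5, every player dies with probability at most some $\varepsilon=o(1)$, even after one more player immunizes. Choose $\ell\to\infty$ with $\ell\varepsilon\to0$. Let $H$ be an out-tree in $G$ with $r$ nodes, and take $X$ from Lemma 4.

Any player $v$ can immunize, keep only her $d_H(v)$ edges in $H$, and add edges to $X\setminus\{v\}$. She then reaches each node of $H$ with probability at least $1-\ell\varepsilon$. Hence $u(v)\ge r-o(n)-\alpha d_H(v)$. Since $d_H(v)\le|x_v|$ and $\sum_v d_H(v)<n$, we obtain
$$b(v)\ge r-o(n)\ \text{ for all }v,\qquad \sum_v u(v)\ge nr-o(n^2).\tag{2}$$

It remains to bound $r$. If $m=0$, then $r=n$ by Lemma 2(b). Otherwise $m=\Omega(n)$, and
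$$m-o(n)\le r\le\beta m+o(n).\tag{3}$$
The lower bound follows from Lemmas 2(a) and 5, and the upper bound from (2) and Lemma 1(b). So we are done if $\mathcal I=\emptyset$. Otherwise take $j$ from Lemma 2(b). We are done if $R(j)=V$, so assume that there is a player $w\notin R(j)$. She is vulnerable, and no immunized player reaches her.

This situation is impossible for $\beta<1$, by (3). It is also impossible for $\alpha<1$, since an edge to $w$ would gain $1-o(1)$ for $j$. This proves the last sentence of the theorem.

We claim that every $i\in\mathcal I$ has a vulnerable out-neighbor with no other immunized in-neighbor. Suppose that $i$ has none. Let her replace each vulnerable out-neighbor by another immunized in-neighbor of that node, and give up immunization. Only the new attack on $i$ kills her, and under every old attack she reaches at least as much as before. Her benefit remains at least $mb(i)/(m+1)$, so
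$$b(i)\ge\beta(m+1).$$
By (2) and (3), $w$ owns an edge. She could replace her edges by $(w,i)$, so (1) and Lemma 1(b) give
$$\beta(m-1)\ge b(w)\ge\beta(m+1)+\frac{m-1-r}{m}.$$
Thus $r\ge(1+2\beta)m-1$, which contradicts (3).

The claim gives $r\ge|R(j)|\ge2|\mathcal I|$. With (3) we conclude that $3r\ge2m+2|\mathcal I|-o(n)=2n-o(n)$. ∎

### 3.4 Excluding Large Danger Sets

Suppose that Lemma 5 fails. After passing to a subsequence, there is a $\delta>0$ such that some player $v^*$ has $|D(v^*)|\ge\delta n$. Hidden constants may now depend on $\alpha$, $\beta$ and $\delta$. Lemma 1(a) gives
$$\sum_{t\in\mathcal U}|R(w,t)\setminus R(v,t)|=O(n)\qquad\text{for all players }v,w.\tag{4}$$

We first find a large strongly connected set $Z$ of vulnerable players. Since its members do not leave it, every immunized player must have a noticeably smaller benefit than they have. We then find an immunized player who either violates this bound or prefers to give up immunization.

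#### 3.4.1 The Large Vulnerable Component

Call a player $v$ *exposed* if $|D(v)|\ge\delta n/2$, and *sheltered* otherwise. For $t\in D(v)\setminus D(w)$ we have $R(v,t)=\emptyset$ and $R(w,t)\supseteq D(w)$. So (4) implies
$$|D(v)\setminus D(w)|\cdot|D(w)|=O(n).\tag{5}$$

Choose an exposed player $z$ with $|D(z)|$ minimum, and let $Z$ be her strongly connected component in $G[\mathcal U]$. Put
$$B=D(z),\qquad W=\mathcal U\setminus B,\qquad C=R(z),\qquad p=|B|/m\ge\delta/2.$$
Attacks in $B$ kill all of $Z$, and attacks in $W$ spare all of $Z$. Every member of $Z$ has benefit $b(z)$. A path in $G[\mathcal U]$ between two members of $Z$ stays inside $Z$.

An *exit* is an edge from $Z$ to $V\setminus Z$. By the choice of $z$, all players in $B\setminus Z$ are sheltered. Hence the heads of all exits are sheltered.

**Lemma 6.**

*(a) Every player is killed by only $O(1)$ attacks in $W$. Every sheltered player is killed by only $O(1)$ attacks altogether.*

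*(b) If $y\in Z$ owns $d$ exits, then $b(z)+(d+1)(|B|-O(1))\le\beta m$. In particular, $d=O(1)$.*

*(c) $|Z|=\Omega(n)$, and every attack in $B$ kills all exposed players.*

*(d) For $i\in\mathcal I$, the set $F(i)$ of nodes reachable from $i$ along paths of sheltered nodes has size $O(1)$.*

*(e) $|C|\ge|W|-o(n)$.*

*Proof.* (a) Apply (5) with $w=z$ for the first statement, and with $v=v^*$ for the second.

(b) After immunizing, $y$ reaches herself and each of the $d$ heads under all but $O(1)$ attacks in $B$. Apply Lemma 1(b).

(c) The set $B\setminus Z$ is covered by the danger sets of the heads of exits. So $|B|=O(|Z|)$ by (a) and (b). For an exposed $w$, (5) gives $|B\setminus D(w)|=O(1)$. Thus $D(w)$ meets $Z$ and therefore contains $B$.

(d) Suppose $|F(i)|\ge\ell$, and take the first $\ell$ nodes of a search from $i$ within $F(i)$. All but $O(\ell)$ attacks in $B$ spare these nodes. By (4), $\ell(|B|-O(\ell))=O(n)$, with hidden constants independent of $\ell$. This fails for a sufficiently large constant $\ell$.

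(e) This is clear if $|W|\le|Z|$, so let $|W|=\Omega(n)$. By Lemma 2(a) and part (a), some $j$ has $|R(j)|\ge|W|-O(1)$. Apply Lemma 4 with $\ell=\lceil\sqrt n\rceil$ to an out-tree spanning $R(j)$. Each node of $R(j)$ lies in $R(X,t)$ for all but $O(\sqrt n)$ attacks $t\in W$. Lemma 1(a) with $v=z$ yields
$$|R(j)\setminus C|\cdot(|W|-O(\sqrt n))=O(n^{3/2}).$$
Hence $|R(j)\setminus C|=O(\sqrt n)$. ∎

#### 3.4.2 Ears

An *ear* is a path $Y=(y_1,\dots,y_k)$ in $G[Z]$ with three properties:

- Every $y_h$ has exactly one out-neighbor in $Z$.
- Exactly one edge leads from $Z\setminus Y$ into $Y$, and its head is $y_1$.
- $G[Z\setminus Y]$ is strongly connected.

**Lemma 7.** *There are $\Omega(n)$ disjoint ears with $O(1)$ nodes each.*

*Proof.* Let $Z_1$ consist of the members of $Z$ with exactly one out-neighbor in $Z$, and let $Z_2=Z\setminus Z_1$.

Consider a path of $\ell\le|Z|/2$ nodes in $Z_1$, and let $y$ be the successor of its last node in $Z$. If $y$ immunizes and buys an edge to the first node, her total grows by at least $\ell(|Z|-\ell-1)$. By Lemma 1(b), $\ell=O(1)$. So all paths in $Z_1$ have bounded length. Every node of $Z$ is reached by taking an edge out of a node of $Z_2$ and then following the unique continuation through $Z_1$. Therefore $Z_2$ owns $\Omega(n)$ edges of $G[Z]$.

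Fix $z_0\in Z_2$. Call an edge $e=(x,v)$ of $G[Z]$ *removable* if $x$ reaches $z_0$ in $G[Z]-e$. Only members of $Z_2$ own removable edges, and each of them owns at most one other edge of $G[Z]$. So there are $\Omega(n)$ removable edges.

For a removable edge $e=(x,v)$, let $S(e)$ be the set of nodes that $z_0$ does not reach in $G[Z]-e$. This set is non-empty, since otherwise $G[Z]-e$ is strongly connected and $x$ can delete $e$ without loss. Thus $S(e)$ is the subtree of $v$ in the dominator tree of $G[Z]$ rooted at $z_0$, and $v$ is a child of $x$. The sets $S(e)$ are therefore distinct and form a forest under inclusion. Let $\lambda$ be the number of minimal sets. We bound the number of removable edges in terms of $\lambda$.

Removable edges with the same owner give siblings in this forest, where roots also count as siblings. At most $2\lambda$ sets have a sibling.

Now let $e=(x,v)$ be the only removable edge of $x$. Let $A\supseteq S(e)$ be the set reachable from $v$ in $G[Z]-x$. Then $z_0\notin A$, because otherwise the other edges of $x$ would be removable too. By immunizing, $x$ would increase her total by at least $|A|(|Z|-|A|-1)$. So there is a constant $c$ such that one of two cases holds.

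**Case 1:** $|A|\le c$. Each minimal set lies in at most $c$ sets of the forest of size at most $c$. So there are at most $c\lambda$ such edges.

**Case 2:** $|Z\setminus A|\le c$. Consider the first $c+1$ nodes of a fixed backward search from $z_0$ in $G[Z]$. One of them lies in $A$, and its search path to $z_0$ must pass through $x$. So $x$ is one of these nodes, and there are at most $c+1$ such edges.

It follows that $\lambda=\Omega(n)$. A minimal set $S(e)$ contains no member of $Z_2$, since her removable edge would give a smaller set. Hence it is a path in $Z_1$, entered within $G[Z]$ only by $e$. The root $z_0$ reaches $Z\setminus S(e)$ without $e$, and $x$ reaches $z_0$ without $e$. So $G[Z\setminus S(e)]$ is strongly connected, and the minimal sets are the desired ears. ∎

**Lemma 8.** *Each ear from Lemma 7 contains the owner of an exit. Hence there are $\Omega(n)$ exits.*

*Proof.* Suppose the ear $Y=(y_1,\dots,y_k)$, entered by $(x,y_1)$, owns no exit. Let $\ell$ be the first index such that $y_\ell$ has an in-neighbor in $C\setminus Z$. Put $\ell=k+1$ if there is none.

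If $\ell=k+1$, let $x$ delete $(x,y_1)$. If $\ell\le k$, there is a walk from $Z$ to $y_\ell$ whose inner nodes form a non-empty set outside $Z$. It must contain an immunized node. Let $i$ be the last one, and let $x$ replace $(x,y_1)$ by $(x,i)$.

Under attacks in $W$, player $x$ can lose only nodes of $Y$. By Lemma 6(a), she loses $y_\ell,\dots,y_k$ under only $O(1)$ of these attacks.

She now survives all attacks on $Y$. An attack on $y_h$ with $h<\ell$ kills no node of $C\setminus Y$, so she reaches all of $C\setminus Y$. Under an attack on $y_h$ with $h\ge\ell$ she reaches at least $Z\setminus Y$. Her total therefore changes by at least
$$(\ell-1)(|C|-k-|W|)+(k-\ell+1)(|Z|-k)-O(1).$$
The first term is at least $-o(n)$ by Lemma 6(e). If $\ell\le k$, the second term is $\Omega(n)$. If $\ell=k+1$, she saves $\alpha$. In both cases she improves. ∎

**Lemma 9.** *Every immunized player $i$ has $b(i)\le b(z)-p+o(1)$.*

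*Proof.* For each $t\in W$ such that $R(i,t)$ meets $Z$, choose a path from $i$ to $Z$ in $G-K(t)$ that has only its last node in $Z$. We can do this with $O(1)$ different paths. Indeed, if $i$ reaches $Z$ at all, take a path through $F(i)$ to an exposed node and continue in $G[\mathcal U]$ to $Z$. By Lemma 6, this path survives all but $O(1)$ attacks in $W$.

Take an ear $Y$ that contains no endpoint of the chosen paths. Let its last node $y$ replace her edge in $G[Z]$ by $(y,i)$.

For $t\in W$, she reaches all of $R(i,t)$. This is clear if $R(i,t)$ avoids $Z$. Otherwise she reaches $Z\setminus Y$, and hence the head of the deleted edge.

For $t\in B$, we have $R(i,t)\subseteq F(i)$. Player $y$ now has $O(1)$ out-neighbors, all of them sheltered. So she survives all but $O(1)$ attacks in $B$, and then she reaches herself in addition to $R(i,t)$.

Her new total is thus at least $mb(i)+|B|-O(1)$. It cannot exceed her old total $mb(z)$. ∎

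#### 3.4.3 An Exit with a Local Effect

For an exit $e$ and an attack $t\in W$, define
$$P(e)=\{v\in C: v\text{ is not reachable from }Z\text{ in }G-e\},$$
$$L(e,t)=\{v\in R(z,t): v\text{ is not reachable from }Z\text{ in }G-K(t)-e\}.$$
For fixed $t$ the sets $L(e,t)$ are disjoint, because a shortest path from $Z$ uses only one exit.

The owner of $e$ does not gain by deleting it, so $\sum_{t\in W}|L(e,t)|\ge\alpha m$. Summing over the $\Omega(n)$ exits gives $b(z)=\Omega(n)$. By (4), all benefits are $\Omega(n)$. In particular, every player owns an edge. By Lemma 6(c) and (d), every immunized player has a path to $Z$.

We need an exit that matters only for boundedly many nodes, up to a small error. We use the following result; see also [9].

**Fact** (Baswana, Choudhary and Roditty [3]). *For every directed graph, source $s$ and integer $\kappa\ge1$, there is a spanning subgraph with all in-degrees at most $2^\kappa$ and the following property. After the removal of any set of at most $\kappa$ nodes other than $s$, the same nodes are reachable from $s$ in the subgraph as in the graph.*

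**Lemma 10.** *For every constant $\eta>0$ and large $n$, some exit $e$ satisfies*
$$|P(e)|=O(1)\qquad\text{and}\qquad\sum_{t\in W}|L(e,t)\setminus P(e)|\le\eta m,$$
*where the hidden constant may depend on $\eta$.*

*Proof.* Let $\kappa$ be a constant. Call $t\in W$ *large* if $|K(t)|>\kappa$, and *small* otherwise. By Lemma 6(a), $\sum_{t\in W}|K(t)|=O(n)$, so there are $O(n/\kappa)$ large attacks. By disjointness,
$$\sum_e\ \sum_{t\text{ large}}|L(e,t)|=O(n^2/\kappa).$$

Let $\Lambda(e)=P(e)\cup\bigcup_{t\text{ small}}L(e,t)$. We claim that every node $v$ lies in at most $2^\kappa$ of these sets. Subdivide all exits, contract $Z$ to one node $\zeta$, and reverse all edges. If $v\in\Lambda(e)$, then after removing some set of at most $\kappa$ nodes, $\zeta$ is reachable from $v$, but only through the edge corresponding to $e$. This edge must belong to the subgraph provided by the Fact for the source $v$. The bound on the in-degree of $\zeta$ proves the claim.

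Thus $\sum_e|\Lambda(e)|\le2^\kappa n$. There are $\Omega(n)$ exits. So for sufficiently large $\kappa$, Markov's inequality gives an exit $e$ with
$$|\Lambda(e)|=O(1)\qquad\text{and}\qquad\sum_{t\text{ large}}|L(e,t)|\le\eta m/2.$$

It remains to show that each $v\in\Lambda(e)\setminus P(e)$ lies in $L(e,t)$ for only $O(\sqrt n)$ small attacks. Take a path from $Z$ to $v$ in $G-e$. If it has at most $\lceil\sqrt n\rceil$ nodes, only $O(\sqrt n)$ attacks in $W$ hit it, and we are done.

Otherwise consider its last $\lceil\sqrt n\rceil$ nodes, and let $w$ be the first of them. Again only $O(\sqrt n)$ attacks in $W$ hit this segment. Let $t$ be a small attack that spares the segment and has $v\in L(e,t)$. Then no node of the segment is reachable from $Z$ in $G-K(t)-e$. Hence all its nodes outside $\Lambda(e)$ belong to $R(w,t)\setminus R(z,t)$. By (4), there are only $O(\sqrt n)$ such attacks. ∎

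#### 3.4.4 Proof of Lemma 5

Take $e$ from Lemma 10 with $\eta=\min(\alpha,\delta)/4$, and write $P=P(e)$. No edge other than $e$ leads from $C\setminus P$ into $P$.

Suppose first that $P$ contains no immunized player, so that $P\subseteq B$. If the owner of $e$ deletes it, she survives every attack on $P$ and then reaches $C\setminus P$. By Lemma 6(e), her total changes by at least
$$|P|\,(|C|-|P|-|W|)-\eta m\ge-\eta m-o(n).$$
She saves $\alpha>\eta$, a contradiction.

So $P$ contains immunized players. Let $i$ be one at maximum distance from $Z$, and fix a simple path from $i$ to $Z$.

**Case 1: $i$ owns only one edge $(i,a)$.** Under attacks in $D(a)$ she reaches only herself. Without immunization, her benefit would therefore be $(mb(i)-|D(a)|)/(m+1)$. By Lemmas 9 and 6(a),
$$\beta(m+1)\le b(i)+|D(a)|\le b(z)+|B|+O(1).$$
But Lemma 6(b), applied to the owner of $e$, gives $\beta m\ge b(z)+2|B|-O(1)$. This is a contradiction.

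**Case 2: $i$ owns an edge $(i,a)$ that is not on the fixed path.** Let $Q$ be the set of nodes of $C$ that are unreachable from $Z$ in $G-(i,a)$. Then $Q\subseteq P\setminus\{i\}$, and all nodes of $Q$ are vulnerable by the choice of $i$. No edge other than $(i,a)$ leads from $C\setminus Q$ into $Q$. In particular, $Q\subseteq W$.

Under an attack $t\in W$, the following nodes are reachable from $Z$ without using $(i,a)$ or any node of $Q$:

- all of $R(z,t)\setminus L(e,t)$, by paths that avoid $P$;
- all of $P\setminus Q$, unless $t$ is one of the $O(1)$ attacks in $W$ that kill a node of $P$.

If $Q=\emptyset$, let $i$ replace $(i,a)$ by $(i,z)$. Her total would be at least $mb(z)-\eta m-O(1)$, at no extra cost. Hence
$$b(i)\ge b(z)-\eta-o(1).\tag{6}$$

If $Q\neq\emptyset$, then $a\in Q\subseteq D(a)$. Let $a$ replace all her edges by $(a,z)$. This costs nothing extra, and she survives all attacks in $W\setminus\{a\}$. Besides the nodes listed above, she reaches herself. Therefore
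$$mb(a)\ge mb(z)-|C|-(|Q|-1)|W|-\eta m-O(1).$$

Now compare $i$ and $a$ in the equilibrium. We have $R(i,t)\supseteq R(a,t)$ for every $t$. An attack on $Q$ kills $a$ but no node of $C\setminus Q$. Under such an attack, $i$ reaches $Z$ along the fixed path, and hence all of $C\setminus Q$. Thus
$$mb(i)\ge mb(a)+|Q|(|C|-|Q|)\ge mb(z)+(|Q|-1)(|C|-|W|)-\eta m-O(1).$$
By Lemma 6(e), we again obtain (6).

Since $\eta\le\delta/4$ and $p\ge\delta/2$, inequality (6) contradicts Lemma 9. This proves Lemma 5 and completes the proof of Theorem 1. ∎

### 3.5 Tightness

**Theorem 2.** *Fix $\alpha,\beta$ with $1<\beta\le2$ and $\alpha+\beta>3$. For all large $n$, there is a non-trivial equilibrium under random attack in which every benefit is at most $(2/3+o(1))n$. Hence, for these prices, the ratio of the optimal welfare to the worst welfare of a non-empty equilibrium tends to $3/2$.*

*Proof.* Note that $\alpha>1$. Put $M=\lceil n^{2/3}\rceil$ and choose $N$ with $3N+2M-n\in\{5,6,7\}$. The network has three kinds of players.

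- There are $N$ immunized *hubs* $h_k$, indexed modulo $N$.
- Each $h_k$ has an edge to a vulnerable *relay*, which has an edge to $h_{k+1}$. For $-M\le k<M$, a second relay leads from $h_{k+1}$ to $h_k$, and we call the pair $h_k,h_{k+1}$ a *double link*. For all other $k$, there is a direct edge $(h_{k+1},h_k)$.
- All remaining players are vulnerable *spectators* with one edge, to $h_0$.

There are $\mu=N+2M$ relays. Hubs and relays form the *core*, of size $c=2N+2M=(2/3+o(1))n$. We have $m=n-N$ and $c-m\in\{5,6,7\}$. Nobody reaches more than $c+1$ nodes, so it suffices to verify that this is an equilibrium.

Each attack kills one player and leaves one direction of the ring intact. Hence every survivor reaches all surviving core nodes. In particular, a hub has total $A=mc-\mu$.

Consider a deviation to a set $X$ of out-neighbors. Let $s$ be the number of spectators in $X$, and let $q$ be the number of vulnerable players in $X$.

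**Case 1: a hub stays immunized.** Each spectator in $X$ adds $m-1$ to her total. Each of her own relays that is missing from $X$ subtracts $m-1$. So she does not improve if $X$ contains two core nodes. She also does not improve if she has two relays, $s\ge1$, and $X$ contains one core node: she gains at most $s-1$ and pays $\alpha(s-1)$ more.

For the remaining possibilities, view the other hubs as a line. Call such a hub an *entry* if it lies in $X$ or is the out-neighbor of a vulnerable member of $X$. One of the following holds.

- There is at most one entry. The line contains at least $2M-2$ double links.
- She has only one relay, and the entries are $h_0$ and one other hub. The line contains at least $M-1$ double links on each side of $h_0$.

Without entries she reaches no other hub. Otherwise, in one direction at least $M-1$ double links lie beyond all entries. An attack on the outward relay of such a link cuts her off from all hubs behind it. These losses add up to at least $M(M-1)/2=\omega(m)$. Her utility thus changes by at most $2\alpha-\omega(1)$.

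**Case 2: a hub gives up immunization.** If $|X|\le1$, the loss from Case 1 outweighs all savings. So let $|X|\ge2$. She survives $m-q$ of the $m+1$ attacks and reaches at most $c-1+q$ nodes. This bound drops by one for each of the at least $\mu-2-q$ attacks on relays that are neither hers nor in $X$. Her total is at most
$$(c-1+q)(m-q)-(\mu-2-q)\le A-m+2.$$
Since $A/m\ge m+4$, we have $(A-m+2)/(m+1)\le A/m-2$. She loses at least $2$ and saves at most $\beta\le2$.

**Case 3: a relay or spectator stays vulnerable.** Let $c'=c$ for a relay and $c'=c+1$ for a spectator. Let $\mu'$ count the relays other than herself. Her current total is $A'=(m-1)c'-\mu'$. Buying no edge is clearly worse, with or without immunization. With $X\ne\emptyset$ she saves nothing, and her total is at most
$$(c'+q)(m-1-q)-(\mu'-q)=A'-q(c'-m+q)\le A'.$$

**Case 4: a relay or spectator immunizes.** Her benefit becomes at most $A'/(m-1)+s$, so it grows by at most $1+s+o(1)$.

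If $X$ contains a core node, she pays at least $\beta+\alpha s$ more. If $X$ consists of $s\ge2$ spectators, she pays $\alpha+\beta+\alpha(s-2)$ more. Both amounts exceed $1+s$ by at least a positive constant.

Finally, let $X$ consist of one spectator. When that spectator is attacked, she reaches only herself. Her total is at most $(m-2)(c'+1)-\mu'+1\le A'$, so she gains at most $1+o(1)<\beta$. ∎

## 4 The Maximum Carnage Adversary

Under random attack, one more vulnerable dependency adds one more fatal attack. Under maximum carnage, it can make death certain. This blocks the imitation argument of Lemma 2(a).

**Theorem 3.** *Fix $\alpha,\beta>1$. For all large $n$, there is a non-trivial equilibrium under maximum carnage with welfare $O(n)$.*

*Proof.* Take a directed cycle of constant even length $c>\alpha+\beta+2$ whose nodes are alternately immunized and vulnerable. All other players are vulnerable spectators with one edge to the same immunized node $h$. All sets $K(t)$ are singletons. A player's benefit is $c'-o(1)$, where $c'=c$ on the cycle and $c'=c+1$ for spectators. All utilities exceed $1$, so we only consider deviations with $d\ge1$ edges.

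Suppose a deviation creates an edge between two vulnerable players. Then every set $K(t)$ of maximum size contains the deviator, and she dies with certainty. So no immunized player gives up immunization, and a player who stays vulnerable links only to immunized nodes.

A player who stays vulnerable gains only $o(1)$ from additional edges. Moving her single edge loses at least two nodes if she is on the cycle. It changes nothing if she is a spectator.

A vulnerable player who immunizes has utility at most $c'+d-\alpha d-\beta\le c'+1-\alpha-\beta$, which is less than before.

An immunized player reaches at most $c-1+d$ nodes, so $d\ge2$ is unprofitable. With one edge to a new endpoint, she reaches $c$ nodes only if that endpoint is a spectator and $h$ is two steps ahead of her. The spectator then takes the place of her successor, and her benefit is unchanged. ∎

We turn to the recognition problem solved in [7] for undirected edges. Direction alone does not make it hard. Without an adversary, a non-empty equilibrium is strongly connected [2]. In a strongly connected network, a player $v$ who cannot gain by deleting one edge owns exactly one edge into each source component of $G-v$, and no others. Every alternative strategy is weakly dominated by a subset of these edges. By submodularity of reachability, she therefore plays a best response.

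**Theorem 4.** *Consider the maximum carnage adversary with $\beta=n$.*

*(a) For every fixed rational $\alpha>3$, deciding whether a profile is an equilibrium is coNP-complete.*

*(b) For every fixed $\alpha>0$ and infinitely many $n$, there is an equilibrium with $\Omega(n^2)$ edges.*

*Proof.* Both parts use one construction. Let $\mathcal S$ be a family of at least two pairwise incomparable sets, each of size at least $3$. For an element $e$ of their union, let $\deg(e)$ count the sets containing it. Choose an integer $N\ge2\alpha+2$ such that $q_e:=N-2-3\deg(e)>\alpha+3$ for all $e$. All players are vulnerable, and the network consists of:

- a directed cycle of length $q_e$ for each element $e$;
- a directed triangle for each $S\in\mathcal S$, with one edge to the cycle of each $e\in S$, where each of the three players owns at least one of these edges;
- two isolated directed cycles of length $N$, called *decoys*;
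- in part (a) only, a player $\sigma$ with one edge to each triangle of a given set cover.

We have $|K(t)|=N$ on the decoys, $|K(t)|\in\{N-2,N-1\}$ on the element cycles, and $|K(t)|\le4$ elsewhere. So exactly the decoys are targeted. Immunizing yields utility at most $0$ and can be ignored.

We show that every player $v\ne\sigma$ plays a best response. Suppose a deviation lets her reach an element cycle or a decoy that she did not reach before. Her own cycle has at least three nodes, which all still reach her. So some set $K(t)$ grows to size at least $N+1$. Nodes that she does not reach still have $|K(t)|\le N$. Hence she dies with certainty. Since the sets are incomparable, this also excludes edges to $\sigma$ and to other triangles. The remaining deviations are as follows.

- A player on an element cycle can link only within it, where her current edge is optimal.
- A triangle player needs one edge for each of her own elements, and one for the rest of her triangle and its elements. Each of these edges is worth more than $\alpha$.
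- If a decoy player reaches $\ell$ nodes of her decoy, then exactly these nodes and the other decoy are targeted. Her benefit $\ell N/(\ell+N)$ is largest for $\ell=N$, and her utility $N/2-\alpha\ge1$ is better than buying nothing.

(b) Let $\mathcal S$ consist of the $2k$ cyclic intervals of length $k$ in $\mathbb Z_{2k}$, and put $N=3k+\lceil\alpha\rceil+6$. For large $k$, this gives an equilibrium with $O(k)$ players and at least $2k^2$ edges.

(a) Utilities can be computed in polynomial time, so the problem is in coNP.

Player $\sigma$ dies if she links to a decoy. Otherwise neither she nor any node she reaches is ever killed. A best response reaches all element cycles, because $q_e>\alpha$. It contains no edge to an element cycle, because such an edge can be profitably deleted or moved to a triangle. Each triangle she uses has net cost $\alpha-3>0$. So the profile is an equilibrium if and only if the given cover has minimum size.

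Take a CNF formula with $k$ variables. We may assume that it has at least three clauses, that no clause is a tautology, and that every literal occurs. Create two elements for each variable and one for each clause. For each literal, create the set containing the two elements of its variable and the clauses in which it occurs. Add the set of all clauses. These sets are pairwise incomparable and have size at least $3$.

Give $\sigma$ the cover formed by the positive literals and the set of all clauses. It has size $k+1$. A smaller cover must choose exactly one literal per variable, so it exists if and only if the formula is satisfiable. The construction has polynomial size, which proves coNP-hardness. ∎

## 5 Conclusion

In the directed game proposed by Friedrich et al. [7], selfish players no longer necessarily build asymptotically optimal networks. Under random attack with fixed prices, non-empty equilibria asymptotically lose at most one third of the optimal welfare, and this bound is attained. Under maximum carnage, non-trivial equilibria can lose almost all of it.

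**Future Work.** Theorems 1 and 2 determine the asymptotic worst case for $\alpha<1$, for $\beta<1$, and for $1<\beta\le2$ with $\alpha+\beta>3$. For the remaining prices we only know that the ratio lies between $1$ and $3/2$. Our hardness proof needs expensive immunization. The complexity of recognizing directed equilibria remains open for constant $\beta$, and also for the random attack adversary. We also do not know whether directed equilibria under random attack always have $O(n)$ edges.
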